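\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}

\begin{document}
\title{Randomized Pivots of Any Order of Accuracy\\ and Their Cost in Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study Studentized weighted means whose weights are generated independently of the data, such as the randomized pivots of Cs\"org\H{o} and Nasari. We ask how close to normal they can be made for a given loss of efficiency. When the data have $p\geq 3$ moments and the loss may amount to $d$ of the $n$ observations, the best uniform error in the central limit theorem is shown to be of the exact order $n^{-1/2}(1+d/\sqrt n)^{3-p}$. Thus nothing can be gained under three moments, and the best order under four moments is $1/(\sqrt n+d)$. One explicit law of weights attains the bound for all $p$, without estimating higher cumulants and without smoothness conditions. It yields a pivot that is asymptotically equivalent to Student's and whose error, for data with all moments finite, is smaller than every power of $1/n$ in total variation.
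\end{abstract}

\section{Introduction}\label{s1}
This paper is about how far the normal approximation of Student's pivot can be improved by weighting the observations at random, and about what the improvement costs.

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution $F$, mean $\mu$ and variance $0<\sigma^2<+\infty$. Write $\bar X_n$ for the sample mean, $S_n^2:=\sum_{i\le n}(X_i-\bar X_n)^2/n$, and $T_n:=\sqrt n(\bar X_n-\mu)/S_n$. By a \emph{randomized pivot} we mean a ratio
\begin{equation}\label{class}
G:=\frac{\hat\mu-\mu}{\hat s},\qquad \hat\mu:=\sum_{i=1}^n W_iX_i,\qquad \hat s^{\,2}:=\sum_{i,j=1}^n V_{ij}X_iX_j,
\end{equation}
where the weights $(W,V)$ are \emph{independent of the data}, $\sum_i W_i=1$, and $V$ is a nonnegative definite matrix with zero row sums. If $\hat s=0$, we put $G=-\infty$ when $\hat\mu\le\mu$, and $G=+\infty$ otherwise.

Student's $T_n$ is of this form. So are the two pivots of Cs\"org\H{o} and Nasari \cite{CN},
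\begin{equation}\label{CNpivot}
G^{(1)}_{m_n,n}=\frac{\sum_i|w_i/m_n-1/n|\,(X_i-\mu)}{S_n\sqrt{\sum_i(w_i/m_n-1/n)^2}}
\end{equation}
and $G^{(2)}_{m_n,n}$, in which $S_n^2$ is replaced by the $w$-weighted sample variance. Here $(w_1,\ldots,w_n)$ is multinomial of size $m_n$ with equal probabilities.

With $|\cdot|$ the Euclidean norm, we have $E(\hat\mu-\mu)^2=\sigma^2E|W|^2$ and $E\hat s^{\,2}=\sigma^2E\,\mathrm{tr}\,V$ for every $F$. Borrowing a term from Hodges and Lehmann \cite{HL}, we say that $G$ has \emph{deficiency at most $d$} if
\begin{equation}\label{def}
\max\{E|W|^2,\ E\,\mathrm{tr}\,V\}\le \frac1n\Big(1+\frac dn\Big).
\end{equation}
The loss of precision is then no greater than that caused by discarding $d$ observations. Our question is this: \emph{how small can the error of the central limit theorem (CLT) for $G$ be, if its deficiency is at most $d$?}

The idea that weights independent of the data can reduce this error is that of \cite{CN}, where the rate $O(1/n)$ under three moments is put forward for $G^{(1)}_{n,n}$. The bound given there (Corollary 2.3) is $\delta+O(1/n)$ for each fixed $\delta>0$, and the term $\delta$ cannot be removed (cf.\ Remark \ref{remCN}). Nasari \cite{Na} proposed signed weights with vanishing third moment, and pointed to a trade-off between accuracy and the length of confidence intervals. For sums normalized by their true standard deviation, such weights give the rate $O(1/n)$ under Cram\'er's condition on the data or on the weights (cf.\ \cite{Na}, and Nasari and Ould-Haye \cite{NO}). Klartag and Sodin \cite{KS} proved the rate $O(1/n)$ for $\sum_i a_i(X_i-\mu)/\sigma$ under four moments alone, for most unit vectors $a$. Typical unit vectors have $\sum_ia_i=O(1)$, however, and do not lead to consistent estimators of $\mu$. To our knowledge, no rate beyond $1/n$ has been obtained with weights that are independent of the data and give a consistent estimator, and the trade-off has not been determined.

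Higher accuracy is usually obtained by estimating the error from the data, via Edgeworth corrections or the bootstrap (cf.\ Abramovitch and Singh \cite{AS}, Hall \cite{Ha} and, for recent work on weighted resampling, Owen \cite{Ow}). Hall and Jing \cite{HJ} give uniform bounds for Edgeworth corrections over moment classes of \emph{smooth} distributions. The pivots constructed below reach any order of accuracy with no estimated correction, and lattice distributions are included.

The construction rests on a simple observation. If $Z_1,Z_2,\ldots$ are independent standard normal weights, then $\sum r_iZ_i(X_i-\mu)/(\sum r_i^2(X_i-\mu)^2)^{1/2}$ is exactly normal, whatever the data and the scales $r_i$. It is useless as a pivot, because the weights have mean zero. We replace the pair $(rZ,r^2)$ by another pair that has \emph{all the same mixed moments except for the mean of its first entry}. The exceptional moment does no harm, since it multiplies $E(X-\mu)=0$. It turns out that the new pair can equal $(1,1)$, the weights of Student's pivot, with probability close to one. Matching moments of multipliers is familiar from the wild bootstrap (cf.\ Liu \cite{Liu} and Mammen \cite{Mam}), where centered multipliers serve to estimate the law of a statistic. The freedom to change one moment and keep the rest comes from the indeterminate moment problem (cf.\ Stieltjes \cite{St} and Boas \cite{Boas}).

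Section \ref{s2} states the best rate and the lower bounds. Section \ref{s3} constructs the pivots that attain it. Section \ref{s4} applies them to confidence intervals and to sub-samples of big data sets. The proofs are in Section \ref{s5} and the Appendix.

We write $P$ for the joint law of the data and the weights, and $P_{X|w}$ for the law given the weights. The standard normal variable $Z$ has distribution function $\Phi$ and density $\varphi$. For real $p\ge3$ and $B>E|Z|^p$, let
$$\F(p,B):=\{F:\ E|X-\mu|^p\le B\sigma^p\}.$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $B$, and may change from line to line.

\section{The best rate of convergence of the CLT's for randomized pivots}\label{s2}
Define
$$\Delta_n(p,B,d):=\inf_G\ \sup_{F\in\F(p,B)}\ \sup_{-\infty<t<+\infty}|P(G\le t)-\Phi(t)|,$$
where the infimum is over all randomized pivots (\ref{class}) of deficiency at most $d$.

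\begin{thm}\label{main}
For all $p\ge3$, $B>E|Z|^p$, $n\ge1$ and $0\le d\le n$,
\begin{equation}\label{rate}
\frac{c}{\sqrt n}\Big(1+\frac d{\sqrt n}\Big)^{3-p}\le\Delta_n(p,B,d)\le\frac{C}{\sqrt n}\Big(1+\frac d{\sqrt n}\Big)^{3-p}.
\end{equation}
The upper bound is attained by a pivot $G_{n,d}$ that depends only on $n$ and $d$. There is an absolute constant $C_0$ such that, for $d\ge C_0\sqrt n$, the upper bound for $G_{n,d}$ also holds in total variation.
\end{thm}

We read off the following from (\ref{rate}).
\begin{itemize}
\item If $p=3$, or if $d=O(\sqrt n)$, no weights improve on the order $n^{-1/2}$ of Student's pivot.
\item If $p=4$, the best error is of order $1/(\sqrt n+d)$.
\item The order $1/n$ is out of reach for $p<4$. For $p\ge4$ it costs a deficiency of order $n^{1/2+1/(2p-6)}$.
\item If $d$ is any fixed positive fraction of $n$, the best error is of order $n^{1-p/2}$. Every further moment improves the rate.
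\end{itemize}

\begin{corollary}\label{cor1}
Let $n^{1/2+\epsilon}\le d_n=o(n)$ for some $\epsilon>0$, and assume that all moments of $X$ are finite. Then $G_{n,d_n}-T_n\to0$ in probability and, for every $M>0$,
$$\sup_{\mathcal A\ \mathrm{Borel}}|P(G_{n,d_n}\in \mathcal A)-P(Z\in \mathcal A)|=O(n^{-M}).$$
\end{corollary}

The lower bound in (\ref{rate}) already holds at $t=0$. Since $\{G\le0\}=\{\hat\mu\le\mu\}$, it is a bound on the median bias of weighted means, and no other way of Studentizing can avoid it.

\begin{thm}\label{lower}
Let $\hat\mu=\sum_iW_iX_i$, where $\sum_iW_i=1$ and $W$ is independent of the data.

\noindent(A) If $\kappa:=E(n|W|^2)^{-1/2}\ge1/2$, then there is an $F\in\F(p,B)$ with
$$P(\hat\mu\le\mu)-\tfrac12\ge c\,n^{-1/2}\big(1+(1-\kappa)\sqrt n\big)^{3-p}.$$
(B) There is a fixed $F_0\in\F(p,B)$, with all moments finite, such that for all $n$
$$P_{X|w}(\hat\mu\le\mu)-\tfrac12\ge c\,n^{-1/2}\quad\text{whenever}\quad n|W|^2\le1+c\,n^{-1/3}.$$
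\end{thm}

\begin{remark}\label{remcond}
Part (B) shows that the weights have to be random. Take $F=F_0$ and $d_n=n^{3/5}$. We have $n|W|^2-1\ge0$, with mean at most $n^{-2/5}$. By Markov's inequality, with probability tending to one the conditional law of $G_{n,d_n}$ given the weights is at distance at least $cn^{-1/2}$ from $\Phi$. Yet its unconditional law is closer to $\Phi$ than any power of $1/n$. We do not determine the best conditional rate when $d$ is of order $n^{2/3}$ or larger.
\end{remark}

\begin{remark}\label{remCN}
For the pivots $G^{(1)}_{n,n}$ and $G^{(2)}_{n,n}$ of \cite{CN}, we have $n|W|^2\to e^2/4$ in probability, so that $\kappa\to2/e>1/2$. By (A), their worst error over $\F(3,B)$ is at least $cn^{-1/2}$ for large $n$. The Appendix shows that their error is at least of this order even for the fixed distribution $P(X=\pm1)=1/2$.
\end{remark}

\section{Randomized pivots that attain the best rate}\label{s3}
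The weights will be generated from a random pair $(r,u)$. Given $p\ge3$ and a constant $K$, we require that
\begin{equation}\label{W1}
r\ge1,\qquad \rho:=E(ru)>0,\qquad Er^3\le K,\qquad E(e^{2|u|}\mid r)\le K,
\end{equation}
and that, for all integers $j,l\ge0$ with $2\le j+2l<p$,
\begin{equation}\label{W2}
E(r^{j+2l}u^j)=Er^{j+2l}\;EZ^j.
\end{equation}
Condition (\ref{W2}) compares the mixed moments of $(ru,r^2)$ with those of $(rZ,r^2)$. The mean, $(j,l)=(1,0)$, is left out.

\begin{prop}\label{weights}
For each $0<\tau\le1/10$, the law of $(r,u)$ given in (\ref{law}) below satisfies (\ref{W1}) with an absolute constant $K$, and satisfies (\ref{W2}) for all $p$ simultaneously. Moreover, $\rho\le1$ and
\begin{equation}\label{W3}
Er^2/\rho^2\le1+C\tau,\qquad Er^p\le C_p\,\tau^{3-p}\quad(p\ge3),
\end{equation}
where $C$ is absolute and $C_p$ depends only on $p$.
\end{prop}

Now let $n^{-1/2}\le\tau\le1/10$, and put
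$$k:=\lceil\tau n\rceil,\qquad n_1:=n-k,\qquad \lambda:=n-2k.$$
Let $\tilde X$ be the mean of the last $k$ observations. Independently of the data and of each other, generate a Poisson variable $N$ with mean $\lambda$, copies $(r_i,u_i)$ of $(r,u)$, and standard normal variables $Z_i$. Put
$$N^*:=\min\{N,n_1\},\qquad \lambda^*:=\max\{\lambda-N+N^*,\ \lambda/2\},$$
$$a_i:=r_i\big(\sqrt{1-\tau}\,u_i+\sqrt\tau\,Z_i\big),\qquad A:=\sqrt{1-\tau}\,\rho\,\lambda^*,$$
and define
\begin{equation}\label{pivot}
\hat\mu:=\tilde X+\frac1A\sum_{i=1}^{N^*}a_i(X_i-\tilde X),\qquad \hat s^{\,2}:=\frac1{A^2}\sum_{i=1}^{N^*}r_i^2(X_i-\tilde X)^2.
\end{equation}
Then $G=(\hat\mu-\mu)/\hat s$ is a randomized pivot as in (\ref{class}). The Poisson number of terms allows us to center at $\tilde X$ in place of $\mu$, because the exceptional moment then acts as a pure drift, which the leading term $\tilde X$ of $\hat\mu$ cancels. The asterisks matter only when $N>n_1$.

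\begin{thm}\label{upper}
Assume (\ref{W1}), (\ref{W2}) and $Er^p<+\infty$. Then the pivot given by (\ref{pivot}) satisfies
\begin{equation}\label{var}
\max\{E|W|^2,\ E\,\mathrm{tr}\,V\}\le\frac1n\,\frac{Er^2}{\rho^2}\,(1+C\tau)
\end{equation}
with an absolute constant $C$. For all $F\in\F(p,B)$,
\begin{equation}\label{tv}
\sup_{\mathcal A\ \mathrm{Borel}}|P(G\in \mathcal A)-P(Z\in \mathcal A)|\le C\,n^{1-p/2}\big(Er^p+\tau^{3-p}\big),
\end{equation}
where $C$ depends only on $p$, $B$ and $K$.
\end{thm}

\begin{remark}
For $p=4$ a two-point law is enough. Let $(r,u)=(1,1)$ with probability $27/28$, and $(r,u)=(3,-1)$ otherwise. In other words, one centered observation in $28$, on average, is multiplied by $-3$. Then (\ref{W1}) and (\ref{W2}) hold, and $Er^2/\rho^2=7/4<e^2/4$. With $\tau$ small and fixed, we get the rate $O(1/n)$ for every distribution with four moments, with a smaller asymptotic variance than that of the weighted mean in $G^{(1)}_{n,n}$. The constants in Proposition \ref{weights} have not been optimized, and we make no claim about performance in small samples.
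\end{remark}

\section{Confidence intervals for small and big data sets}\label{s4}
Let $\Phi(z_\alpha)=1-\alpha$. By Theorem \ref{main}, the one-sided limits $\hat\mu\pm z_\alpha\hat s$ and the interval $\hat\mu\pm z_{\alpha/2}\hat s$ based on $G_{n,d}$ have coverage error at most
$$Cn^{-1/2}(1+d/\sqrt n)^{3-p},$$
uniformly in $\alpha$ and in $F\in\F(p,B)$. By (\ref{def}), the expected length of the interval is at most $2z_{\alpha/2}\,\sigma n^{-1/2}(1+d/n)^{1/2}$. Corollary \ref{cor1} applies to the indicators $\one\{X_i\le x\}$ as well, and gives point-wise intervals for $F(x)$ when $0<F(x)<1$.

A second aim of \cite{CN} is to estimate the mean $\bar x_n$ of a data set $x_1,\ldots,x_n$ that is too big to process. Draw $m\ge100$ of its indices with replacement, and apply (\ref{pivot}) to this sub-sample, with $\tau=1/10$ and the weights of Proposition \ref{weights}. The sub-sample is i.i.d.\ from the empirical distribution $F_n$. Hence, if $F_n\in\F(p,B)$, we obtain a pivot for $\bar x_n$ with error at most $Cm^{1-p/2}$. A sub-sample of size $m\asymp n^{1/(p-2)}$ thus gives intervals with coverage error $O(n^{-1/2})$. Their length is of order $m^{-1/2}$.

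\section{Proofs}\label{s5}

\subsection*{Proof of Proposition \ref{weights}}
For each integer $D\ge3$, define the entire function
$$L_D(z)=\sum_{i\ge0}\ell_{D,i}z^i:=\prod_{m\ge1,\ m\ne D}\frac{1-2^{-m}z}{1-2^{D-m}}.$$
Then $L_D(2^m)=\one\{m=D\}$ for integers $m\ge1$. Since $\prod_{j\ge1}(1-2^{-j})>1/4$, we have, for $x\ge0$,
\begin{equation}\label{ell}
\sum_{i\ge0}|\ell_{D,i}|x^i\le16\cdot2^{-D(D-1)/2}\prod_{m\ge1}(1+2^{-m}x).
\end{equation}
Let $\Lambda_j$ be the Legendre polynomials, with $\Lambda_j(1)=1$, and put
$$q_D(u):=\frac{\one\{|u|\le1\}}{\varphi(u)}\sum_{j=0}^D\big(j+\tfrac12\big)\big(E\Lambda_j(Z)-1\big)\Lambda_j(u).$$
By orthogonality, every polynomial $R$ of degree at most $D$ satisfies
\begin{equation}\label{dual}
E\big(q_D(Z)R(Z)\big)=ER(Z)-R(1).
\end{equation}
In particular, $Eq_D(Z)=0$. From $|\Lambda_j(x)|\le(1+2|x|)^j$ we get $\|q_D\|_\infty\le(CD)^D$. By (\ref{ell}), the numbers
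$$\omega_i:=\sum_{D\ge3}\|q_D\|_\infty|\ell_{D,i}|,\qquad \Omega_b:=\sum_{i\ge0}2^{ib}\omega_i\quad(b\ge0)$$
are therefore finite. They do not depend on $\tau$.

Let $\pi$ be the measure in the $(r,u)$-plane that has a unit atom at $(1,1)$ and has, on each line $r=2^i/\tau$, $i\ge0$, the density
\begin{equation}\label{law}
\tau^3\varphi(u)\Big(\omega_i+\sum_{D\ge3}\tau^{D-3}\ell_{D,i}\,q_D(u)\Big).
\end{equation}
This density lies between $0$ and $2\tau^3\omega_i\varphi(u)$, and its integral is $\tau^3\omega_i$. The law of $(r,u)$ is $\pi$ divided by its total mass $1+\tau^3\Omega_0$.

Let $m\ge1$ be an integer, and let $R$ be a polynomial of degree at most $m$ with $ER(Z)=0$. All sums being absolutely convergent, (\ref{dual}) gives
$$\int r^mR(u)\,d\pi=R(1)+\sum_{D\ge3}\tau^{D-m}L_D(2^m)\,E\big(q_D(Z)R(Z)\big)=\begin{cases}R(1),&m\le2,\\0,&m\ge3.\end{cases}$$
Taking $m=j+2l$ and $R(u)=u^j-EZ^j$ proves (\ref{W2}). Here, for $m=2$, we use that $u^2-1$ vanishes at $u=1$. Taking $m=1$ and $R(u)=u$ gives $\rho=1/(1+\tau^3\Omega_0)$. Finally,
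$$Er^b=\rho\,(1+\tau^{3-b}\Omega_b),\qquad E(e^{2|u|}\mid r)\le\max\{e^2,\ 2Ee^{2|Z|}\}.$$
These relations imply (\ref{W1}) and (\ref{W3}). $\square$

\subsection*{Proof of Theorem \ref{upper}}
By invariance, we may take $\mu=0$ and $\sigma=1$. The range of $\tau$ forces $n\ge100$. From the definitions,
$$(1-3\tau)n\le\lambda\le n_1,\qquad \lambda/2\le\lambda^*\le\lambda,\qquad |N^*-\lambda^*|\le|N-\lambda|,$$
and $N^*-\lambda^*=N-\lambda$ whenever $N\le3\lambda/2$. We will use the standard Poisson bounds
\begin{equation}\label{poi}
P(|N-\lambda|>\lambda/2)\le2e^{-cn},\qquad Ee^{b|N-\lambda|/\sqrt n}\le C_b\quad(b>0).
\end{equation}

\medskip\noindent\emph{Step 1: the variance.} By (\ref{W2}), $Ea_i^2=Er^2$ and $\rho^2\le Er^2$. Write
$$\hat\mu=\frac1A\sum_{i\le N^*}\big\{a_i(X_i-\tilde X)+\sqrt{1-\tau}\,\rho\tilde X\big\}-\tilde X\,\frac{N^*-\lambda^*}{\lambda^*}.$$
Given $N$ and $\tilde X$, the terms in braces are independent and centered, with variance at most $(1+\tilde X^2)Er^2$. Hence
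$$E\hat\mu^2\le E\hat s^{\,2}+\frac4{k\lambda},\qquad E\hat s^{\,2}=\frac{1+1/k}{1-\tau}\,\frac{Er^2}{\rho^2}\,E\frac{N^*}{(\lambda^*)^2}.$$
We have $N^*\le n$, $(\lambda/\lambda^*)^2\le1+6(\lambda-\lambda^*)/\lambda$ and $E(\lambda-\lambda^*)\le E|N-\lambda|\le\sqrt\lambda$. Since $1/k\le n^{-1/2}\le\tau$, this proves (\ref{var}).

\medskip\noindent\emph{Step 2: reduction to sums of random vectors.} From now on, constants may also depend on $K$. We may assume that $n$ exceeds any given such constant, as (\ref{tv}) is trivial otherwise. By the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{pilot}
P(|\tilde X|>1)\le C(\tau n)^{-p/2}\le Cn^{1-p/2}\tau^{3-p},
\end{equation}
because $\tau^{p/2-3}\le\tau^{-3/2}\le n$. It therefore suffices to argue conditionally on $\tilde X$, with $|\tilde X|\le1$, and we do so in the rest of the proof.

Put $v_i:=r_i(X_i-\tilde X)/\sqrt\lambda$ for $i\le n_1$. Extend $(v_i,u_i)$ to an infinite i.i.d.\ sequence by adding independent copies, and let $(v,u)$ be a generic term. With $\beta:=E(vu)=-\rho\tilde X/\sqrt\lambda$, we have
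\begin{equation}\label{vmom}
\begin{gathered}
\lambda Ev^2=(1+\tilde X^2)Er^2,\qquad|\beta|\le Cn^{-1/2},\\
E|v|^3\le Cn^{-3/2},\qquad \lambda E|v|^p\le Cn^{1-p/2}Er^p,
\end{gathered}
\end{equation}
and $E(e^{2|u|}\mid v)\le K$. Let
$$L:=\sum_{i\le N^*}v_iu_i-\lambda^*\beta,\qquad Q:=\sum_{i\le N^*}v_i^2.$$
On $\{Q>0\}$ we have
$$G=\sqrt{1-\tau}\,\frac L{\sqrt Q}+\sqrt\tau\,\frac{\sum_{i\le N^*}v_iZ_i}{\sqrt Q}.$$
Given all variables other than the $Z_i$, the last ratio is standard normal.

Fix a Borel set $\mathcal A$, and put $g(y):=P(\sqrt{1-\tau}\,y+\sqrt\tau Z\in\mathcal A)$. Then $Eg(Z)=P(Z\in\mathcal A)$ and $|g^{(j)}|\le C_j\tau^{-j/2}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,+\infty)$. We write vectors in $\mathbb R^2$ as $x=(x',x'')$, and define
$$f(x):=g\big(x'/\sqrt{x''}\big)\chi(x''),$$
with $f(x)=0$ for $x''\le1/16$. Then
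\begin{equation}\label{red1}
|P(G\in\mathcal A)-Ef(L,Q)|\le P(Q<1/8).
\end{equation}

For $0\le s\le1$, let $u_i^s$ equal $u_i$ with probability $s$, and equal a new standard normal variable otherwise, the choices being made independently of everything else. Define
$$\xi_i^s:=(v_iu_i^s,\ v_i^2)\,\one\{|v_i|\le1\},\qquad U_m^s:=\sum_{i\le m}\xi_i^s-(sm\beta,0),$$
$$S(s):=U^s_N+\big(s(N-\lambda)\beta,0\big),\qquad S^*:=U^1_{N^*}+\big((N^*-\lambda^*)\beta,0\big).$$
We have $(L,Q)=S^*$ unless $|v_i|>1$ for some $i\le N^*$. Hence
\begin{equation}\label{red2}
|Ef(L,Q)-Ef(S^*)|\le\lambda E|v|^p.
\end{equation}

The variable $Y:=\lambda v^2\one\{|v|\le1\}$ has $EY\ge3/4$ and $EY^{3/2}\le C$, by (\ref{vmom}). As $e^{-y}\le1-y+y^{3/2}$ for $y\ge0$, there is a constant $\theta>0$ with $Ee^{-\theta Y}\le e^{-\theta/2}$. By Markov's inequality, a sum of $\lceil\lambda/2\rceil$ independent copies of $Y$ is less than $\lambda/8$ with probability at most $e^{-\theta\lambda/8}$. Together with (\ref{poi}), this gives
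\begin{equation}\label{red3}
P(Q<1/8)+P(S(0)''<1/8)\le Ce^{-cn}.
\end{equation}
Given $N$ and the $v_i$, the variable $S(0)'$ is centered normal with variance $S(0)''$. Therefore $Ef(S(0))=P(Z\in\mathcal A)\,E\chi(S(0)'')$, and
\begin{equation}\label{red4}
|Ef(S(0))-P(Z\in\mathcal A)|\le Ce^{-cn}.
\end{equation}
It remains to compare $S(0)$ with $S(1)$, and $S(1)$ with $S^*$.

\medskip\noindent\emph{Step 3: smoothing.} The derivatives of $f$ are large when $\tau$ is small. The next lemma shows that averaging over the sum removes this dependence on $\tau$, which is needed for the exact order in (\ref{rate}). Its proof uses Lindeberg's replacement method with an induction, in the spirit of Bolthausen \cite{Bolt}.

\begin{lemma}\label{smooth}
For $0\le s\le1$, $\lambda/2\le m\le2\lambda$, all multi-indices $|\alpha|\le\lceil p\rceil$ and all $x\in\mathbb R^2$,
$$|E\,\partial^\alpha f(x+U_m^s)|\le Ce^{|x'|}.$$
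\end{lemma}

\noindent\emph{Proof.} We first show that $f_w(x):=Ef(x'+\sqrt wZ,x'')$ satisfies, for $0\le w\le C$ and every $\alpha$,
\begin{equation}\label{crude}
|\partial^\alpha f_w(x)|\le C_\alpha(1+|x'|)^{|\alpha|}(\tau+w)^{-|\alpha|/2}.
\end{equation}
For $w\le\tau$ this follows from the bounds on $g^{(j)}$. For $w>\tau$, let $\varphi_w$ be the centered normal density with variance $w$, and differentiate the kernel in
$$f_w(x)=\chi(x'')\int g(z)\sqrt{x''}\,\varphi_w\big(z\sqrt{x''}-x'\big)\,dz.$$
As $0\le g\le1$ and $x''\ge1/16$ on the support of $\chi$, the result is bounded by a constant times a sum of integrals $\int|y|^i|\varphi_w^{(j)}(y-x')|\,dy$ with $i,j\le|\alpha|$. This proves (\ref{crude}).

Let $\zeta_i:=\xi_i^s-E\xi_i^s$, let $\zeta$ be a generic term, and put $\gamma^2:=E(\zeta')^2$. Removing the truncation and using (\ref{W2}) and (\ref{vmom}), we find
$$E(\xi_1^s)'=s\beta+O(n^{-3/2}),\qquad \lambda\gamma^2=(1+\tilde X^2)Er^2-s^2\rho^2\tilde X^2+O(n^{-1/2}).$$
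Since $\rho^2\le Er^2$ and $1\le Er^2\le K$, it follows that $1/2\le\lambda\gamma^2\le C$. Also
$$|\zeta'|\le|vu^s|\one\{|v|\le1\}+Cn^{-1/2},\qquad|\zeta''|\le v^2\one\{|v|\le1\}+Cn^{-1},$$
whence
\begin{equation}\label{zmom}
E\big((\zeta')^2e^{|\zeta'|}\big)\le\frac Cn,\qquad E\big(|\zeta'\zeta''|+(\zeta'')^2+|\zeta|^3e^{|\zeta'|}\big)\le\frac C{n^{3/2}}.
\end{equation}
The first bound gives $Ee^{\pm\zeta'}\le1+C/n$. Thus $Ee^{|\zeta_1'+\cdots+\zeta_m'|}\le C$ for $m\le2\lambda$.

For integers $i,m\ge0$ with $i+m\le2\lambda$, put $t_i:=\tau+i/n$ and
$$H_{i,m}:=(\gamma\sqrt i\,Z,0)+\zeta_1+\cdots+\zeta_m,$$
$$M_D(i,m):=\max_{|\alpha|\le D}\ \sup_x\ e^{-|x'|}\,|E\,\partial^\alpha f(x+H_{i,m})|,$$
with $Z$ independent of the $\zeta_j$. We claim that, for all integers $b,D\ge0$,
\begin{equation}\label{claim}
M_D(i,m)\le C_{b,D}\big(1+n^{-b/4}t_i^{-D/2}\big)\qquad\text{if }\ \lambda/4+b\le i+m\le2\lambda.
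\end{equation}
For $b=0$ this follows from (\ref{crude}) with $w=i\gamma^2$. In particular, $M_D(i+m,0)\le C_D$ in the range considered.

To pass from $b$ to $b+1$, replace $\zeta_m$ by an independent copy of $(\gamma Z,0)$. Both vectors are centered, and their first coordinates have the same variance. Taylor's formula to the second order and (\ref{zmom}) give
$$M_D(i,m)\le M_D(i+1,m-1)+Cn^{-3/2}M_{D+3}(i,m-1).$$
We iterate this inequality. Each term $M_{D+3}$ that appears has arguments summing to $i+m-1$, so (\ref{claim}) for $b$ applies to it. Thus
$$M_D(i,m)\le C+Cn^{-3/2}\sum_{l=0}^{m-1}\big(1+n^{-b/4}t_{i+l}^{-(D+3)/2}\big).$$
Comparison with an integral gives $\sum_{l\ge0}t_{i+l}^{-(D+3)/2}\le3n\,t_i^{-(D+1)/2}$. Moreover, $n^{-1/2}t_i^{-1/2}\le n^{-1/4}$, since $t_i\ge\tau\ge n^{-1/2}$. This proves (\ref{claim}) for $b+1$.

Now take $i=0$ and $b=D=\lceil p\rceil$. As $n^{-D/4}\tau^{-D/2}\le1$, we get $M_D(0,m)\le C$ for $\lambda/2\le m\le2\lambda$. Finally, $U^s_m-H_{0,m}$ is a constant vector whose first coordinate is $O(n^{-1/2})$. $\square$

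\medskip\noindent\emph{Step 4: comparison with Gaussian weights.} Put $h_s(x):=Ef(x+S(s))$. Then
\begin{equation}\label{hs}
|\partial^\alpha h_s(x)|\le Ce^{|x'|},\qquad|\alpha|\le\lceil p\rceil.
\end{equation}
To see this, condition on $N$. By Lemma \ref{smooth} and (\ref{poi}), the values $\lambda/2\le N\le2\lambda$ contribute at most $Ce^{|x'|}Ee^{|\beta(N-\lambda)|}\le Ce^{|x'|}$. For the other values we use (\ref{crude}) with $w=0$. The moments of $S(s)'$ are at most polynomial in $n$, so by the Cauchy--Schwarz inequality and (\ref{poi}) these values contribute at most $Cn^Ce^{-cn}e^{|x'|}$.

The vector $S(s)+(s\lambda\beta,0)$ is a Poisson sum whose terms have the law of $\xi_1^1$ with probability $s$ and that of $\xi_1^0$ otherwise. Differentiating in $s$, and using $E\{N\phi(N-1)\}=\lambda E\phi(N)$ for bounded $\phi$, we obtain
\begin{equation}\label{deriv}
\frac d{ds}Ef(S(s))=\lambda\Big\{Eh_s(\xi_1^1)-Eh_s(\xi_1^0)-\beta\,\frac{\partial h_s}{\partial x'}(0)\Big\}.
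\end{equation}
By (\ref{hs}), with coefficients $|c_{jl}|\le C$,
$$h_s(x)=\sum_{j+l<\lceil p\rceil}c_{jl}\,(x')^j(x'')^l+O\big(|x|^{\lceil p\rceil}e^{|x'|}\big).$$
Substitute $x=\xi_1^1$ and $x=\xi_1^0$. Since $|v|\le1$ whenever these vectors are nonzero, and $E(e^{2|u|}\mid v)\le K$, the remainder and the terms with $j+2l\ge p$ have expectation $O(E|v|^p)$. In each term with $1\le j+2l<p$, we can remove the truncation with an error $O(E|v|^p)$. Such a term then contributes to $Eh_s(\xi_1^1)-Eh_s(\xi_1^0)$ the amount
$$c_{jl}\;E\Big(\frac{X-\tilde X}{\sqrt\lambda}\Big)^{j+2l}\;\big\{E(r^{j+2l}u^j)-Er^{j+2l}\,EZ^j\big\}.$$
By (\ref{W2}), this vanishes unless $(j,l)=(1,0)$. In that case it equals $c_{10}\beta$, and cancels the last term in (\ref{deriv}). The constant terms cancel too. Integrating over $s$, we arrive at
\begin{equation}\label{compare}
|Ef(S(1))-Ef(S(0))|\le C\lambda E|v|^p.
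\end{equation}

\medskip\noindent\emph{Step 5: the event $N>n_1$.} If $N\le n_1$, then $S^*=S(1)$. If $N=j$ with $n_1<j\le3\lambda/2$, then
$$S^*=x+U^1_{n_1},\qquad S(1)=x+U^1_j,\qquad x=((j-\lambda)\beta,0).$$
The increment $J:=U^1_{m+1}-U^1_m$ has $|EJ|\le C/n$ and $E(|J|^2e^{|J'|})\le C/n$. By Lemma \ref{smooth} and Taylor's formula, adding one increment changes $Ef(x+U_m^1)$ by at most $Ce^{|x'|}/n$, for $n_1\le m<j$. Since $n_1=\lambda+k$, (\ref{poi}) gives
\begin{align}
|Ef(S^*)-Ef(S(1))|&\le\frac Cn\,E\big\{(N-\lambda)e^{C(N-\lambda)/\sqrt n}\,\one\{N-\lambda>k\}\big\}+2e^{-cn}\nonumber\\
&\le Cn^{-1/2}e^{-\tau\sqrt n}+2e^{-cn}.\label{over}
\end{align}
Here $n^{-1/2}e^{-\tau\sqrt n}\le Cn^{-1/2}(\tau\sqrt n)^{3-p}=Cn^{1-p/2}\tau^{3-p}$.

Combining (\ref{pilot})--(\ref{red4}), (\ref{compare}) and (\ref{over}) proves (\ref{tv}). $\square$

\subsection*{Proof of Theorem \ref{lower}}
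Put $a:=W/|W|$ and $\delta_i:=a_i-n^{-1/2}$. Then
\begin{equation}\label{geom}
|\delta|^2=2-2(n|W|^2)^{-1/2},\qquad\sum_i\delta_i=-\sqrt n\,|\delta|^2/2.
\end{equation}
Let $y\ge1$, $0<\varepsilon\le1$ and $\nu:=\varepsilon y^{-p}$. We take
$$X:=Z+y(\Pi-\nu),$$
where $\Pi$ is Poisson with mean $\nu$ and independent of $Z$. Then $\mu=0$, $\sigma\ge1$ and $E|y(\Pi-\nu)|^p\le C\varepsilon$. By Minkowski's inequality, the law of $X$ lies in $\F(p,B)$ for all $y\ge1$ once $\varepsilon$ is small enough.

Put $\Gamma(x):=x-\sin x$. Given the weights, the characteristic function of $\sum_ja_jX_j$ is $\exp\{-t^2/2-I(t)-\mathrm i\nu b(t)\}$, where
$$I(t):=\nu\sum_j\big(1-\cos(tya_j)\big),\qquad b(t):=\sum_j\Gamma(tya_j).$$
As $|\Gamma(x)|\le x^2/2$ and $\nu y^2\le\varepsilon$, both $I(t)$ and $\nu|b(t)|$ lie in $[0,\varepsilon t^2/2]$. The inversion formula of Gil-Pelaez \cite{GP} gives
$$P_{X|w}(\hat\mu\le0)-\frac12=\frac1\pi\int_0^\infty e^{-t^2/2-I(t)}\sin(\nu b(t))\,\frac{dt}t.$$
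Since $|e^{-I}\sin(\nu b)-\nu b|\le\varepsilon t^2\nu|b|$, we obtain
\begin{equation}\label{gp}
P_{X|w}(\hat\mu\le0)-\frac12\ge\nu\Big\{\sum_j\psi(ya_j)-\varepsilon\int_0^\infty te^{-t^2/2}|b(t)|\,dt\Big\},
\end{equation}
where
$$\psi(x):=\frac1\pi\int_0^\infty e^{-t^2/2}\,\Gamma(tx)\,\frac{dt}t=x\varphi(0)-\Phi(x)+\frac12.$$
Note that $\psi(x)\ge\varphi(0)(x^3/6-x^5/40)\ge x^3/20$ on $[0,1]$, and that $\psi(x)\ge x\varphi(0)-1/2$ for all $x$.

\medskip\noindent\emph{Part (A).} Expand $\Gamma(tya_j)$ about $ty/\sqrt n$. Using (\ref{geom}), $|\Gamma'(x)|\le|x|$ and $|\Gamma''|\le1$, we get
$$|b(t)-n\Gamma(ty/\sqrt n)|\le t^2y^2|\delta|^2.$$
Put $\eta:=E|\delta|^2=2(1-\kappa)\le1$ and $\Psi:=E\sum_j\psi(ya_j)$. It follows that
\begin{equation}\label{two}
\Psi\ge n\psi(y/\sqrt n)-y^2\eta,\qquad E|b(t)|\le t^3y^3/\sqrt n+t^2y^2\eta.
\end{equation}
If $\eta\le1/40$, choose $y=\max\{1,40\eta\sqrt n\}\le\sqrt n$. Then (\ref{two}) gives $\Psi\ge y^3/(40\sqrt n)$. If $\eta>1/40$, choose $y=6\sqrt n$. As $E\sum_ja_j=\kappa\sqrt n$, we then have $\Psi\ge n(6\kappa\varphi(0)-1/2)\ge n/2$. In both cases,
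$$\Psi\ge\frac{y^3}{432\sqrt n},\qquad \eta\sqrt n\le y\le240(1+\eta\sqrt n).$$
By (\ref{two}), the expectation of the integral in (\ref{gp}) is at most an absolute constant times $y^3/\sqrt n$. For $\varepsilon$ small enough, depending only on $p$ and $B$, we conclude that
$$P(\hat\mu\le0)-\tfrac12\ge c\,\nu y^3/\sqrt n=c\,\varepsilon\,y^{3-p}/\sqrt n.$$
This proves (A).

\medskip\noindent\emph{Part (B).} Take $y=1$, so that $F_0$ does not depend on $n$. We have $0\le\psi'(n^{-1/2})\le1/n$, $\psi''(n^{-1/2})\ge0$ and $|\psi'''|\le1$. Taylor's formula and (\ref{geom}) give
$$\sum_j\psi(a_j)\ge\frac1{20\sqrt n}-\frac{|\delta|^2}{\sqrt n}-|\delta|^3,\qquad|b(t)|\le\frac{t^3}6\sum_j|a_j|^3\le t^3\Big(\frac1{\sqrt n}+|\delta|^3\Big).$$
By (\ref{geom}), $|\delta|^2\le n|W|^2-1\le cn^{-1/3}$. For $c$ and $\varepsilon$ small enough, the right-hand side of (\ref{gp}) is therefore at least $\varepsilon/(80\sqrt n)$. $\square$

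\subsection*{Proof of Theorem \ref{main}}
If the deficiency is at most $d\le n$, Jensen's inequality gives
$$\kappa\ge(1+d/n)^{-1/2}\ge\max\{1/2,\ 1-d/(2n)\}.$$
The lower bound now follows from (A) of Theorem \ref{lower}.

By (\ref{W3}) and (\ref{var}), the pivot (\ref{pivot}) with the weights of Proposition \ref{weights} has deficiency at most $C_0\tau n$, for an absolute constant $C_0\ge10$. If $d\ge C_0\sqrt n$, let $G_{n,d}$ be this pivot with $\tau=d/(C_0n)$, which lies in $[n^{-1/2},1/10]$. By (\ref{W3}) and (\ref{tv}), its error in total variation is at most
$$Cn^{1-p/2}\tau^{3-p}\le Cn^{-1/2}(1+d/\sqrt n)^{3-p}.$$

If $d<C_0\sqrt n$, let $G_{n,d}:=T_n$, which satisfies (\ref{def}) for every $d\ge0$. Bentkus and G\"otze \cite{BG} proved that
$$\sup_t|P(T_n\le t)-\Phi(t)|\le CE|X-\mu|^3/(\sigma^3\sqrt n)$$
with an absolute constant $C$. The convention on $\{S_n=0\}$ is immaterial, as this event has exponentially small probability, uniformly over $\F(p,B)$. This is the required bound in the present range of $d$. $\square$

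\subsection*{Proof of Corollary \ref{cor1}}
The bound in total variation follows from Theorem \ref{main} on taking $p$ large. By (\ref{def}),
$$nE(\hat\mu-\bar X_n)^2=\sigma^2(nE|W|^2-1)\le\sigma^2d_n/n\to0.$$
Since $\tau\to0$, both $A/n$ and $N^*/n$ tend to $1$ in probability, and $\tilde X\to\mu$ in probability. The nonnegative variable $n^{-1}\sum_{i\le N^*}(r_i^2-1)(X_i-\tilde X)^2$ has mean $O(\tau)$, by (\ref{W3}). The law of large numbers now gives $n\hat s^{\,2}\to\sigma^2$ in probability. Hence $G_{n,d_n}-T_n\to0$ in probability. $\square$

\section{Appendix}
We verify the last statement of Remark \ref{remCN}. Let $P(X=\pm1)=1/2$, $m_n=n\ge2$, and let $G$ be either $G^{(1)}_{n,n}$ or $G^{(2)}_{n,n}$. Then $G$ is the integer $\sum_i|w_i-1|X_i$ divided by $S\sqrt R$, where $R:=\sum_i(w_i-1)^2$, and the ordinary or weighted standard deviation $S$ is at most $1$.

Pearson's statistic $R$ has mean $n-1$ and variance $2(n-1)^2/n$. By Chebyshev's inequality, $0<R<2n$ with probability at least $1-2/n$. On this event, $G>0$ implies $G>(2n)^{-1/2}$. Thus
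$$P\big(0<G\le1/(2\sqrt n)\big)\le2/n,$$
whereas $\Phi(1/(2\sqrt n))-\Phi(0)\ge1/(6\sqrt n)$. Consequently,
$$\sup_{-\infty<t<+\infty}|P(G\le t)-\Phi(t)|\ge\frac1{12\sqrt n}-\frac1n.\qquad\square$$

\end{document}
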